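# Warm Starts Can Turn Saddle Points and Local Maximizers into Attractors

Claude

*Autonomous unpublished manuscript*

**Abstract** Consistent approximations guarantee that the cluster points of a discretization algorithm are stationary. Since descent methods generically avoid saddle points and maximizers, one may hope that the limits are generically local minimizers. For semi-infinite minimax problems, we show that this fails in every dimension $n\ge2$. For each Morse index, we construct a $C^2$-open set of problems, a ball of starting points, and one sequence of uniform, increasingly fine, non-nested grids for which the warm-started algorithm always converges to a nondegenerate stationary point of that index. The limit can thus be a strict local maximizer. The discretized problems may be solved by subgradient, linearization, or proximal steps, with step sizes at most one and tolerances below a constant times the squared mesh size. In dimension one, by contrast, a limit of the proximal version with exact solves is a strict local minimizer for almost every linear perturbation.

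**Keywords** consistent approximations, optimality functions, semi-infinite minimax problems, warm starts, saddle points

**Mathematics Subject Classification** 90C34 · 90C47 · 65K05

## 1 Introduction

A standard way to minimize $f(x)=\max_{z\in Z}\varphi(x,z)$ is to replace $Z$ by finer and finer grids and to start each discretized problem at the point obtained for the preceding one. Polak's theory of consistent approximations [10,11] justifies this practice. In the formulation of Royset and Wets [14, Theorem 3.3, Section 3.3, Example 5.1], every cluster point is stationary if an optimality function is brought within a vanishing tolerance on each grid. See [12,15] for later results on stationarity and [13,16] for rates of convergence.

For a fixed objective function, one expects more than stationarity. Gradient descent avoids strict saddle points from almost every starting point [7], and stochastic approximation does so almost surely under suitable noise [9]. Davis and Drusvyatskiy [3] extend avoidance to proximal and linearization methods for nonsmooth functions. This suggests improving the conclusion of [14] from stationarity to local optimality, for generic data and starting points.

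In this paper, we show that no such improvement holds with two or more variables, even for uniform grids on a cube. A saddle point or a strict local maximizer can attract an entire ball of starting points, and it continues to do so under all small $C^2$ perturbations of $\varphi$, with the grids held fixed. We know of no earlier example of this kind. With one variable, we prove the improvement for proximal steps.

Discretization loses the curvature contributed by an envelope of infinitely many functions [6], and a sampled distance function can have several critical points near one critical point of its limit [1]. Additional local minimizers do not by themselves explain attraction, however. Their basins shrink with the mesh, and our grids are chosen without knowledge of the exact location of the stationary point. The iterates must be steered toward it at every scale. We show that each solve acts as a rounding map and each change of grid as a shift. A suitable cycle of shifts detects the sign of a directional derivative and then moves the iterate *uphill*.

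Motion against an applied force is known in physics as absolute negative mobility [4], and our one-dimensional argument uses the no-passing principle of [8]. We also use the classical geometry of the lattice $A_n^*$ [2] and the picture of a flow away from the nearest sample points [5]. Convergence to maximizers by a different mechanism, stochastic gradients with constant step size, appears in [17].

Section 2 states the main result. Section 3 constructs the cycles of shifts, and Section 4 shows that the algorithm follows them. Section 5 treats dimension one.

## 2 Warm Starts: Definitions and Main Result

Let $Z\subset\mathbb R^d$ be compact and let $\varphi:\mathbb R^n\times\mathbb R^d\to\mathbb R$ be twice continuously differentiable. To make unit steps safe, we assume throughout that
$$\|\nabla^2_{xx}\varphi(x,z)\|\le\tfrac12\quad\text{for all }x\in\mathbb R^n,\ z\in Z.\tag{1}$$
For finite sets $Z^\nu\subset Z$ that set-converge to $Z$, put $f^\nu=\max_{z\in Z^\nu}\varphi(\cdot,z)$. The subdifferential $\partial f^\nu(x)$ is the convex hull of the active gradients. We call $x$ a *sharp local minimizer* if $0\in\operatorname{int}\partial f^\nu(x)$.

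The optimality function in [14, Example 3.1] is $\theta^\nu(x)=\min_yF^\nu(x,y)$, where
$$F^\nu(x,y)=\max_{z\in Z^\nu}\big\{\varphi(x,z)-f^\nu(x)+\langle\nabla_x\varphi(x,z),y-x\rangle\big\}+\tfrac12\|y-x\|^2.$$
By the minimax theorem,
$$-\theta^\nu(x)=\min_\mu\Big\{\sum_z\mu_z\big(f^\nu(x)-\varphi(x,z)\big)+\tfrac12\|g_\mu\|^2\Big\},\qquad g_\mu=\sum_z\mu_z\nabla_x\varphi(x,z),\tag{2}$$
where $\mu$ ranges over probability vectors on $Z^\nu$. For optimal $\mu$, the point $y=x-g_\mu$ minimizes $F^\nu(x,\cdot)$, and every $z$ with $\mu_z>0$ attains the maximum in $F^\nu(x,y)$.

**Definition 2.1 (steps)** A step from $x$ for $f^\nu$ produces $x^+=x-tg$, with $t\in(0,1]$, in one of three ways:

(i) *subgradient step*: $g\in\partial f^\nu(x)$;

(ii) *linearization step*: $g=g_\mu$, with $\mu$ optimal in (2);

(iii) *proximal step*: $x^+$ minimizes $f^\nu+\|\cdot-x\|^2/(2t)$, so that $g\in\partial f^\nu(x^+)$.

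Linearization steps are those of the Pshenichnyi–Pironneau–Polak method [11]. The algorithm of [14], with warm starts, takes the following form.

**Algorithm.**

1. Choose $x^0$ and tolerances $\varepsilon^\nu\ge0$ tending to zero. Set $\nu=1$.
2. (Stage $\nu$.) Starting from $x^{\nu-1}$, take steps for $f^\nu$, of any types and in any order. Let $x^\nu$ be a term or a cluster point of the resulting sequence with $\theta^\nu(x^\nu)\ge-\varepsilon^\nu$.
3. Increase $\nu$ by one and return to Step 2.

We next describe the problems. Let $m=n+1$, and identify $\mathbb R^n$ isometrically with $E=\{\xi\in\mathbb R^m:\sum_i\xi_i=0\}$. Let $\Pi$ be the orthogonal projection onto $E$, and set $u_i=\Pi e_i$ and $Mz=\sum_{i=1}^nz_iu_i$. We use
$$Z=[0,1]^n,\qquad Z^\nu=\{0,1/N_\nu,2/N_\nu,\dots,1\}^n.$$
Given $z^\circ\in(0,1)^n$, a symmetric matrix $H$, and $a,c>0$, let $x^\circ=Mz^\circ$ and
$$\varphi_0(x,z)=\frac c2\Big(a\langle x-x^\circ,H(x-x^\circ)\rangle-\|x-Mz\|^2\Big).$$
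Fix an open ball $X$ centered at $x^\circ$ such that the closure of $M^{-1}X$ lies in $(0,1)^n$.

**Theorem 2.1 (attraction)** *Let $n\ge2$, let $H$ be nonsingular, and let $1,z_1^\circ,\dots,z_n^\circ$ be rationally independent. There exist $a,c,\delta,\varepsilon>0$, a ball $B$ centered at $x^\circ$, and integers $N_1<N_2<\cdots$ whose differences are eventually periodic, with a period of at least $2n$, such that $\varphi_0$ satisfies (1) strictly and the following hold for every $\varphi$ satisfying (1) and $\|\varphi-\varphi_0\|_{C^2(X\times Z)}\le\delta$.*

(i) *The function $f$ is $C^2$ on $X$ and has exactly one stationary point $\bar x$ there. The Hessian $\nabla^2f(\bar x)$ has the same inertia as $H$.*

(ii) *Every run of the algorithm with $x^0\in B$ and $\varepsilon^\nu\le\varepsilon/N_\nu^2$ satisfies $\|x^\nu-\bar x\|=O(1/N_\nu)$.*

(iii) *In such a run, apart from the first stage and $n$ stages per period, $x^\nu$ is a sharp local minimizer of $f^\nu$ whenever $\theta^\nu(x^\nu)=0$.*

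*The same conclusions hold for $n=2$, $H=-I$, and $z^\circ=(10/21,4/21)$, with the differences $N_{\nu+1}-N_\nu$ repeating the pattern $5,13,7,3,2,1,7,3$.*

When $H$ is negative definite, $\bar x$ is a strict local maximizer. Outside $X$ only (1) is required, so $f$ may be coercive.

Runs as in (ii) exist, because the proof shows that the steps of each stage stay in a compact set. By (1), a unit linearization step gives $f^\nu(x^+)\le f^\nu(x)+\theta^\nu(x)$, so these steps meet any positive tolerance in finite time. A unit proximal step decreases $f^\nu$ by at least $\|x^+-x\|^2/2$, so the cluster points of these steps satisfy $\theta^\nu=0$.

## 3 Shifting and Rounding

### 3.1 Alcoves

Let $\Lambda=M\mathbb Z^n=\Pi\mathbb Z^m$. A *root* is a vector $\alpha=e_i-e_j$, $i\ne j$. A *wall function* has the form $\ell=\langle\alpha,\cdot\rangle-k$, with $\alpha$ a root and $k\in\mathbb Z$, and its zero set is a *wall*. Wall functions are integer-valued on $\Lambda$. The components of the complement of the walls are the *alcoves*.

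Up to a translation by $\Lambda$ and a permutation of coordinates, every alcove is the simplex
$$\xi_1<\xi_2<\dots<\xi_m<\xi_1+1.$$
The $m$ gaps in this chain are its barycentric coordinates. Hence the only lattice points in its closure are its vertices $\Pi(0,\dots,0,1,\dots,1)$. Its *center* $\Pi(1,2,\dots,m)/m$ is equidistant from the vertices, because subtracting a vertex only permutes its coordinates.

At a center, every wall function has absolute value at least $1/m$. Alcoves that share a facet with normal $\alpha$ are mirror images, and their centers differ by $\pm\alpha/m$.

For $\xi$ on no wall, let $R(\xi)$ be the center of its alcove. This rounding map commutes with translations by $\Lambda$. If the coordinates of $\xi$ are distinct and differ by less than one, then $R(\xi)$ is $\Pi/m$ applied to their vector of ranks.

We say that $\zeta\in\Lambda$ is *$\gamma$-near* $\xi$ if $\|\xi-\zeta\|^2\le\operatorname{dist}(\xi,\Lambda)^2+\gamma$. Comparison with $\zeta\pm u_i$ then gives $2|\xi_i-\zeta_i|\le1-1/m+\gamma$. Consequently,
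$$|\langle\alpha,\xi-\zeta\rangle|\le1-1/m+\gamma\quad\text{for every root }\alpha.\tag{3}$$
If $\gamma<1/m$, it follows that $\zeta$ is a vertex of every closed alcove containing $\xi$.

Let $S$ be the set of points that lie in the convex hull of their nearest lattice points. Each is the circumcenter of a face of an alcove, so $S$ is finite modulo $\Lambda$.

### 3.2 Programs

To *apply a shift* $s\in E$ to $\xi$ is to replace $\xi$ by $R(\xi+s)$. We call $\xi+s$ the *landing point*. A landing point on a wall leaves a choice between two alcoves, which the gradient of $f$ will later decide.

**Definition 3.1 (routine)** A routine for a root $\alpha$, starting at a center $o$, is a list of shifts $s_1,\dots,s_L$, $L\ge2$, with the following properties.

(i) The point $o+s_1$ lies on exactly one wall, with normal $\alpha$. Write the centers of the two adjacent alcoves as $o_1^\sigma=q-\sigma\alpha/(2m)$, $\sigma=\pm1$.

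(ii) For $l\ge2$ and both signs, $o_l^\sigma=R(o_{l-1}^\sigma+s_l)$ is defined. Moreover, $R(q+s_2)$ is defined and equals $o_2^+$ or $o_2^-$.

(iii) The end points $o_L^+$ and $o_L^-$ agree modulo $\Lambda$.

Its *displacements* are $D^\sigma=o_L^\sigma-o-\sum_ls_l$.

Thus $D^\sigma$ is the total movement caused by rounding along branch $\sigma$. Initially, branch $+$ lies behind branch $-$ in the direction $\alpha$. The next lemma shows that this order can be reversed.

**Lemma 3.1 (arbitrary displacements)** *Let $n\ge2$. For every root $\alpha$, center $o$, and $K\in\Lambda$, there is a routine for $\alpha$ that starts at $o$, ends at $o$ modulo $\Lambda$, and has $D^\sigma=\sigma K$.*

**Proof.** Choose any $s_1$ satisfying (i), and let $s_2=\alpha/(4m)$. Then $o_2^\sigma=o_1^\sigma$ and $R(q+s_2)=o_2^-$.

Suppose that the current centers satisfy
$$o^+-o^-=\lambda+(e_i-e_j)/m,\qquad\lambda\in\Lambda,$$
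as they do now with $\lambda=0$. We can choose the next shift so that $o^-$ lands at a point $\xi$ whose coordinates are distinct, smaller than $1/(4m)$ in absolute value, and in any prescribed order.

In $\xi+(e_i-e_j)/m$, coordinate $i$ is the largest, coordinate $j$ is the smallest, and the others keep their order. Since $m\ge3$, all coordinates still differ by less than one. Comparing ranks gives four possible moves, where $k\notin\{i,j\}$ is arbitrary.

| Indices of $\xi$ by increasing coordinate | New value of $o^+-o^-$ |
|---|---|
| $j,\dots,i,k$ | $\lambda+(e_i-e_k)/m$ |
| $k,j,\dots,i$ | $\lambda+(e_k-e_j)/m$ |
| $i,k,j,\dots$ | $\lambda+u_i+(e_k-e_j)/m$ |
| $j,\dots,i$ | $\lambda$ |

The first two moves can put any index in the role of $i$. The third then adds $u_i$ to $\lambda$. Since $\sum_{i=1}^m u_i=0$, every lattice vector is a nonnegative integer combination of the $u_i$. We can therefore reach $\lambda=2K$, after which the fourth move gives $o^+-o^-=2K$.

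One more shift takes both centers to $o$ modulo $\Lambda$. The displacements now have the form $D_0\pm K$. Append $J$ shifts equal to $D_0/J$. For large $J$, these leave the centers unchanged and subtract $D_0$ from both displacements. □

Let $\alpha_i=e_i-e_m$, $i=1,\dots,n$. These roots form a basis of $E$, and $\langle\alpha_i,Mz\rangle=z_i$.

**Definition 3.2 (program)** A program for $H$ consists of a prefix and a cycle. The *prefix* is a list of shifts that takes all points of $S$ to one center modulo $\Lambda$, without landing on a wall. The *cycle* consists of routines for $\alpha_1,\dots,\alpha_n$ which, performed in succession, lead from this center back to itself modulo $\Lambda$. Their displacements $D_i^\pm$ must satisfy
$$\sigma_i\langle\alpha_i,HD(\sigma)\rangle<0\quad\text{for all }i\text{ and }\sigma\in\{\pm1\}^n,\qquad D(\sigma)=\sum_{j=1}^nD_j^{\sigma_j}.\tag{4}$$

**Proposition 3.1 (existence of programs)** *For $n\ge2$, every nonsingular $H$ has a program.*

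**Proof.** Consider finitely many classes modulo $\Lambda$, and pick two. By (3), they have representatives whose difference $\Delta$ satisfies $|\Delta_i-\Delta_j|\le1-1/m$. Choose $\xi$ with small distinct coordinates such that $\xi_i<\xi_j$ whenever $\Delta_i<\Delta_j$. Then $\xi$ and $\xi+\Delta$ lie in the same alcove.

Hence an open set of shifts merges the two classes, and one of these shifts makes no class land on a wall. Starting from $S$ and repeating produces a prefix.

For the cycle, let $K_i$ be a lattice point nearest to $-TH^{-1}u_i$, and use Lemma 3.1 to obtain $D_i^\pm=\pm K_i$. Then $\langle\alpha_i,HD(\sigma)\rangle+T\sigma_i$ is bounded independently of $T$. Thus (4) holds for large $T$. □

**Example 3.1 (a program for a planar maximizer)** Let $n=2$, $H=-I$, and $z^\circ=(10/21,4/21)$. Represent $Mz$ by $21z$. The walls are then the lines where one coordinate, or the difference of the two, is a multiple of 21. Modulo $\Lambda$, the centers are $P=(14,7)$ and $Q=(7,14)$.

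Starting from $P$, apply the shifts $kx^\circ$ in the table, where points are given modulo 21.

| $k$ | Shift | Branch $+$ | Branch $-$ |
|---|---|---|---|
| 7 | $(7,7)$ | $(21,14)\to P$ | $(0,14)\to Q$ |
| 3 | $(9,12)$ | $(2,19)\to Q$ | $(16,5)\to P$ |
| 2 | $(20,8)$ | $(6,1)\to P$ | $(13,15)\to Q$ |
| 1 | $(10,4)$ | $(3,11)\to Q$ | $(17,18)\to Q$ |
| 7 | $(7,7)$ | $(14,21)\to Q$ | $(14,0)\to P$ |
| 3 | $(9,12)$ | $(16,5)\to P$ | $(2,19)\to Q$ |
| 5 | $(8,20)$ | $(1,6)\to Q$ | $(15,13)\to P$ |
| 13 | $(4,10)$ | $(11,3)\to P$ | $(18,17)\to P$ |

The first four rows form a routine for $\alpha_1$, since $q+s_2=(30,22.5)$ shares an alcove with $o_1^-+s_2=(37,26)$. The last four form a routine for $\alpha_2$, since $q+s_2=(19.5,33)$ shares an alcove with $o_1^++s_2=(16,26)$. Summing the rounding movements gives
$$D_1^+=(10,-3),\quad D_1^-=(-11,-3),\quad D_2^+=(0,7),\quad D_2^-=(0,-14).$$
The $i$th coordinate of $D(\sigma)$ has sign $\sigma_i$, which is (4).

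The last two rows also serve as a prefix. Indeed, $S$ consists of $P$, $Q$, and $\{0,10.5\}^2$ modulo 21. The shift $(8,20)$ puts none of these on a wall, and $(4,10)$ takes both centers to $P$.

## 4 Attraction

### 4.1 One Stage

Let $\eta>0$ be small, and suppose that $a(\|H\|+1)\le\eta$. If $\delta$ is small enough, then $\varphi(x,\cdot)$ is strongly concave on $Z$ for $x\in X$, and its maximizer $z(x)$ stays a fixed distance from the boundary of $Z$.

Put $w(x)=Mz(x)$. By the implicit function theorem, $w$ is $C^1$ and $f$ is $C^2$ on $X$. For $\varphi_0$, we have $w(x)=x$ and $\nabla^2f=caH$. After decreasing $\delta$, we therefore have
$$\|\nabla w-I\|\le\eta,\qquad\|\nabla^2f-caH\|\le ca\eta\quad\text{on }X.\tag{5}$$

Consider a stage with $N=N_\nu$, and introduce the scaled position, scaled gradient, and scaled grid points
$$\xi(x)=Nw(x),\qquad b(x)=N\nabla f(x)/c,\qquad\zeta=NMz\in\Lambda\quad(z\in Z^\nu).$$
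In this subsection, all constants in $O(\cdot)$ depend only on $n$. For small $\delta$, Taylor expansion in $z$ about $z(x)$ gives
$$\begin{aligned}2N^2c^{-1}\big(f(x)-\varphi(x,z)\big)&=(1+O(\eta))\|\xi-\zeta\|^2,\\ Nc^{-1}\nabla_x\varphi(x,z)&=b-(\xi-\zeta)+O(\eta\|\xi-\zeta\|).\end{aligned}\tag{6}$$
By (5), we also have
$$\xi(x')-\xi(x)=N(x'-x)+O(\eta N\|x'-x\|),\qquad\|b(x')-b(x)\|\le\eta N\|x'-x\|.\tag{7}$$

Let $X'$ be the ball concentric with $X$ and of half its radius. We take $N$ so large that the lattice points nearest to $\xi(x)$, $x\in X$, come from $Z^\nu$, and the $O(1/N)$-neighborhoods of $X'$ used below lie in $X$. We take $c$ and $\eta$ below a sufficiently small constant depending on $n$.

**Lemma 4.1 (scaled steps)** *Suppose that $\|b(x)\|\le1$ and that $X$ contains the closed ball of radius $1/N$ about $x$.*

(i) *Every step from $x$ stays in this ball and satisfies*
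$$\xi^+=\xi+\tau\big(\xi-\bar\zeta-b+O(\eta)\big),\qquad0\le\tau\le2c,$$
*where $\bar\zeta$ is a convex combination of lattice points $1/(4m)$-near $\xi$. The step changes each wall function by at most $1/(4m)$.*

(ii) *If $\theta^\nu(x)\ge-c^2\eta^2/N^2$ and $\mu$ is optimal in (2), then each $\zeta$ with $\mu_z>0$ is $O(\eta)$-near $\xi$, and $\bar\zeta=\sum_z\mu_z\zeta$ satisfies $\bar\zeta=\xi-b+O(\eta)$.*

**Proof.** By (6), the lattice point of an active index $z_0$ is $O(\eta)$-near $\xi$, and $g_0=\nabla_x\varphi(x,z_0)$ has norm $O(c/N)$.

If $\mu$ is optimal in (2), then $\|g_\mu\|\le\|g_0\|$. An index $z$ with $\mu_z>0$ attains the maximum in $F^\nu(x,x-g_\mu)$, so
$$\varphi(x,z_0)-\varphi(x,z)\le\|\nabla_x\varphi(x,z)-g_0\|\,\|g_\mu\|.$$
With (6), this gives
$$(1-O(\eta))\|\xi-\zeta\|^2\le\operatorname{dist}(\xi,\Lambda)^2+O(\eta)+O\big((1+\|\xi-\zeta\|)N\|g_\mu\|\big).$$
Since $N\|g_\mu\|=O(c)$, it follows that $\|\xi-\zeta\|=O(1)$, and then that $\zeta$ is $O(\eta+N\|g_\mu\|)$-near $\xi$. Now (6) and (7) give the formula in (i) for subgradient and linearization steps, with $\tau=tc$. Under the assumption in (ii), $N\|g_\mu\|\le\sqrt2c\eta$ by (2), so (ii) follows as well.

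For a proximal step, the subproblem is strongly convex with modulus $1/2$. Hence $\|x^+-x\|\le2\|g_0\|=O(c/N)$. The indices active at $x^+$ give lattice points that are $O(\eta)$-near $\xi^+$, and thus $O(\eta+c)$-near $\xi$. By (6) and (7),
$$\xi^+-\xi=tc\big(\xi^+-\bar\zeta-b+O(\eta)\big).$$
This is the required formula with $\tau=tc/(1-tc)$. In all three cases, $N\|x^+-x\|$ and $\|\xi^+-\xi\|$ are $O(c)$, which gives the remaining claims. □

We write $\xi^s,b^s$ for the values at the start of the stage, and $\xi^e$ for the position at its end.

**Lemma 4.2 (walls are barriers)** *Suppose that a stage starts in $X'$ with $\|b^s\|\le1/(8m)$. Then its iterates stay in $X$, with $\xi=\xi^s+O(1)$ and $b=b^s+O(\eta)$. Moreover, there is $C=C(n)$ such that, if a wall function $\ell=\langle\alpha,\cdot\rangle-k$ and a number $r$ satisfy*
$$\ell(\xi^s)\ge r,\qquad\langle\alpha,b^s\rangle+C\eta\le r\le1/(4m),$$
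*then $\ell(\xi)\ge r$ throughout the stage.*

**Proof.** We prove the last assertion by induction on the steps, together with $x\in X$ and $|\langle\alpha,\xi-\xi^s\rangle|\le1$ for all roots. By (7), these bounds place $x$ within $O(1/N)$ of the starting point and give $b=b^s+O(\eta)$. Thus Lemma 4.1 applies.

If $\ell(\xi)\ge1/(2m)$, then $\ell(\xi^+)\ge1/(4m)\ge r$. Otherwise, (3) shows that each lattice point contributing to $\bar\zeta$ has $\ell(\zeta)<1$, and hence $\ell(\zeta)\le0$. For suitable $C$,
$$\ell(\xi^+)-\ell(\xi)\ge\tau\big(r-\langle\alpha,b^s\rangle-C\eta\big)\ge0.$$

Finally, for each root $\alpha$ take $r=1/(4m)$ and choose $k$ so that $r\le\ell(\xi^s)<r+1$. This gives $\langle\alpha,\xi^+-\xi^s\rangle\ge-1$, and using both $\alpha$ and $-\alpha$ closes the induction. All bounds pass to cluster points. □

**Proposition 4.1 (a stage is a rounding)** *For every $\rho\in(0,1/(4m)]$ there is $\beta=\beta(n,\rho)>0$ such that the following hold for all sufficiently small $\eta$. Suppose that a stage starts in $X'$ with $\|b^s\|\le\beta$ and has $\varepsilon^\nu\le c^2\eta^2/N^2$. Then $\operatorname{dist}(\xi^e,S)\le\rho/2$.*

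*Suppose also that $\|\xi^s-p\|\le\rho$, where every wall function is either zero at $p$ or at least $3\rho$ in absolute value.*

(i) *If $p$ lies on no wall, then $\xi^e=R(p)+O(\eta)$. If in addition $\theta^\nu(x^\nu)=0$, then $x^\nu$ is a sharp local minimizer of $f^\nu$.*

(ii) *If $p$ lies on exactly one wall, with normal $\alpha$ and adjacent centers $o^\sigma=q-\sigma\alpha/(2m)$, then either $\xi^e=o^\sigma+O(\eta)$ for some $\sigma$, or $\|\xi^e-q\|\le\rho/2$. There is $C'=C'(n)$ such that the first alternative holds with sign $\sigma$ whenever*
$$\sigma\langle\alpha,b^s\rangle\ge C'(\eta+\|\xi^s-p\|).$$

**Proof.** By Lemmas 4.1 and 4.2,
$$\bar\zeta=\xi^e-b^s+O(\eta),\tag{8}$$
where $\bar\zeta$ is a convex combination of lattice points $O(\eta)$-near $\xi^e$. As $\beta,\eta\to0$, every limit of such points $\xi^e$ modulo $\Lambda$ belongs to $S$. Compactness of $E/\Lambda$ gives the first assertion.

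Take $\beta\le\rho/2$. For each wall function with $\ell(p)>0$, Lemma 4.2 with $r=\rho$ gives $\ell(\xi^e)\ge\rho$, and (8) then gives $\ell(\bar\zeta)>0$.

In case (i), both $\xi^e$ and $\bar\zeta$ therefore lie in the open alcove of $p$. By (3), only its vertices contribute to $\bar\zeta$, so all $m$ vertices have positive weight. Their squared distances to $\xi^e$ agree up to $O(\eta)$. The differences of these squared distances are affine functions that vanish simultaneously only at the center. Hence $\xi^e=R(p)+O(\eta)$.

If $\theta^\nu(x^\nu)=0$, then by (2) the corresponding indices are active and a positive combination of their gradients vanishes. These $n+1$ gradients are affinely independent by (6), which proves sharpness.

In case (ii), $\xi^e$ lies in the closure of one of the two adjacent alcoves, and the $n$ vertices of their common facet have positive weight. If the remaining vertex also has positive weight, then $\xi^e$ is within $O(\eta)$ of the center, as before.

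Otherwise, let $\ell_0$ be the wall function with normal $\alpha$ that vanishes at $p$. Then $\ell_0(\bar\zeta)=0$, and
$$\ell_0(\xi^e)=\langle\alpha,b^s\rangle+O(\eta).\tag{9}$$
Also, $\xi^e$ is within $O(\eta)$ of the line of points equidistant from the vertices of the facet. This line is $q+\mathbb R\alpha$. Thus $\|\xi^e-q\|=O(\beta+\eta)\le\rho/2$ for small $\beta$ and $\eta$.

For the last assertion, we may assume by symmetry that $\sigma=-1$. For large $C'$, Lemma 4.2 applies with $r=-\sqrt2\|\xi^s-p\|$ and gives $\ell_0(\xi^e)\ge r>-1/(2m)$. This rules out $\xi^e=o^++O(\eta)$, because $\ell_0(o^+)=-1/m$. It also rules out (9) when $C'$ is large. □

### 4.2 Proof of Theorem 2.1

Take a program from Proposition 3.1, or from Example 3.1 in the special case. It has finitely many landing points modulo $\Lambda$, including the points $q+s_2$. Choose $\rho$ so that all of them satisfy the wall condition on $p$ in Proposition 4.1, and take the corresponding $\beta$. From now on, constants in $O(\cdot)$ may also depend on $H$ and the program.

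Fix $c$ as in Section 4.1. Choose $\eta$ sufficiently small in terms of these data, with $\eta\|H^{-1}\|\le1/2$, and put
$$a=\eta/(\|H\|+1),\qquad\varepsilon=c^2\eta^2.$$

By Kronecker's theorem, the positive multiples of $z^\circ$ are dense in $\mathbb R^n/\mathbb Z^n$ when $1,z_1^\circ,\dots,z_n^\circ$ are rationally independent. For each shift $s$ of the program, we can therefore choose an integer $k\ge1$ with
$$\operatorname{dist}(kx^\circ-s,\Lambda)\le\eta.$$
In the special case, the integers in Example 3.1 make this distance zero. Let $N_{\nu+1}-N_\nu$ run once through the integers of the prefix and then repeatedly through those of the cycle. Let $k^*$ be the largest of them. Finally, choose $N_1\ge k^*/(a\eta)$ sufficiently large and then $\delta$ sufficiently small.

By (5), $\nabla^2f$ has the inertia of $H$ on $X$, and $x\mapsto x-(caH)^{-1}\nabla f(x)$ is a contraction with constant $1/2$. Since $\nabla f(x^\circ)\to0$ as $\delta\to0$, it has a unique fixed point $\bar x\in X$, which tends to $x^\circ$. This proves (i) and gives
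$$\|x-\bar x\|\le2\|H^{-1}\|\,\|\nabla f(x)\|/(ca)\quad\text{for }x\in X.\tag{10}$$

Put $N_0=N_1$ and $b^\nu=N_\nu\nabla f(x^\nu)/c$. In view of (10), part (ii) follows once we prove by induction that
$$x^\nu\in X,\qquad\|b^\nu\|\le\beta/2.\tag{11}$$

*The stages follow the program.* As long as (11) holds, (10) and the choices of $N_1$ and $\delta$ give $x^\nu\in X'$ and $k^*\|w(x^\nu)-x^\circ\|\le\eta$. The next stage starts with
$$b^s=(N_{\nu+1}/N_\nu)b^\nu=b^\nu+O(a\eta),\qquad\|b^s\|\le\beta.$$
For $\nu\ge1$, its starting position is
$$N_{\nu+1}w(x^\nu)=N_\nu w(x^\nu)+kw(x^\nu).$$
Modulo $\Lambda$, this is within $2\eta$ of the previous end position plus the prescribed shift.

By Proposition 4.1, the first stage ends within $\rho/2$ of $S$. The prefix then brings the position within $O(\eta)$ of the starting center of the cycle. In each routine, the positions follow one of the two branches up to $O(\eta)$, except that its first stage may end within $\rho/2$ of $q$. In that event, Definition 3.1(ii) puts the position on one of the branches at the next stage.

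Let $\sigma_i$ be the branch followed in the $i$th routine of a given cycle. Telescoping over that cycle gives
$$\sum(\xi^e-\xi^s)=D(\sigma)+O(\eta).\tag{12}$$

*The scaled gradient stays small.* By (5), (7), and Lemma 4.2, each stage satisfies
$$b^{\nu+1}-b^\nu=a\big(H(\xi^e-\xi^s)+O(\eta)\big)=O(a).\tag{13}$$
If $b$ and $b'$ are the values before and after a cycle, then (12) and (13) yield
$$b'=b+a\big(HD(\sigma)+O(\eta)\big).\tag{14}$$

Each routine starts within $O(\eta)$ of its first landing point, and $a\le\eta$. Proposition 4.1(ii) and (13) therefore give a constant $C''$ such that
$$|\langle\alpha_i,b\rangle|\ge C''\eta\quad\Longrightarrow\quad\sigma_i=\operatorname{sign}\langle\alpha_i,b\rangle.$$
We enlarge $C''$ so that also $|\langle\alpha_i,b'-b\rangle|\le C''\eta$.

For small $\eta$, (4) and (14) show that $\langle\alpha_i,b'-b\rangle$ has sign $-\sigma_i$. Consequently,
$$|\langle\alpha_i,b'\rangle|\le\max\{|\langle\alpha_i,b\rangle|,\,2C''\eta\},\qquad i=1,\dots,n.$$
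By (13), the first stage, the prefix, and an unfinished cycle contribute only $O(\eta)$. Hence $\|b^{\nu+1}\|=O(\|b^0\|+\eta)$, with a constant independent of $\nu$.

Let $B$ have radius $r_0/(2aN_1)$, and let $\delta$ be small enough that $\bar x\in B$. For $x^0\in B$, (5) gives $\|b^0\|\le(\|H\|+1)r_0$. When $r_0$ and $\eta$ are small in terms of $\beta$, $H$, and the program, we obtain $\|b^{\nu+1}\|\le\beta/2$. Lemma 4.2 gives $x^{\nu+1}\in X$. This closes the induction and proves (ii).

After the first stage, only the $n$ stages per cycle that begin a routine have their landing points on a wall. Part (iii) follows from Proposition 4.1(i). □

## 5 Dimension One and Further Remarks

The neighborhood in Theorem 2.1 contains $\varphi_0(x,z)-\langle v,x\rangle$ for all small $v$, so a generic linear perturbation does not remove the attraction. On the line, such a perturbation suffices, because iterates cannot pass one another.

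**Theorem 5.1 (generic local optimality on the line)** *Let $n=1$, let $Z\subset\mathbb R^d$ be compact, and let $\varphi$ satisfy (1). Fix $x^0$ and any finite sets $Z^\nu\subset Z$ that set-converge to $Z$. Apply the algorithm to $\varphi(x,z)-vx$, taking $x^\nu(v)$ to be the limit of unit proximal steps in each stage. For almost every $v\in\mathbb R$, if all $x^\nu(v)$ exist and converge, then their limit is a strict local minimizer of $x\mapsto f(x)-vx$.*

**Proof.** A unit proximal step solves $x+v\in\partial f^\nu(x^+)+x^+$. The mapping on the right is strongly monotone by (1), so $x^+$ is nondecreasing in both $x$ and $v$. Hence the limit $x(v)=\lim_\nu x^\nu(v)$ is nondecreasing on the set $V$ where it exists. Each $x^\nu(v)$ is stationary for its discretized problem, so $v\in\partial f(x(v))$ by [14, Theorem 3.3, Example 5.1].

The mapping $G=(\partial f+I)^{-1}$ is single-valued and Lipschitz continuous. Put $h(t)=t-G(t)$ and $t(v)=x(v)+v$. Then $h(t(v))=v$, and $t(\cdot)$ is strictly increasing on $V$.

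Since $h$ is Lipschitz continuous, it maps the set where $h'$ vanishes or fails to exist to a null set. Discard these values of $v$, as well as the countably many for which $t(v)$ is isolated in $t(V)$. Because $h$ is increasing on $t(V)$, every remaining $v$ has $h'(t(v))>0$.

We claim that all subgradients of $f$ slightly to the right of $x(v)$ exceed $v$. As $x\searrow x(v)$, the subgradients $g\in\partial f(x)$ tend to $\max\partial f(x(v))$. If this number exceeds $v$, the claim follows. Otherwise, $x+g$ tends to $t(v)$ from above, and $g=h(x+g)>v$ because $h'(t(v))>0$. Likewise, the subgradients slightly to the left are smaller than $v$. Thus $x(v)$ is a strict local minimizer. □

We add two remarks on Theorem 2.1.

First, a stronger optimality function used as an additional stopping test does not change the conclusion. The theorem covers every run that meets the stated tolerances. Moreover, every optimality function for $f^\nu$ in the sense of [14, Definition 2.1], of whatever order, vanishes at the local minimizers in part (iii).

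Second, the ascent to a maximizer is caused by the warm starts. Let $H$ be negative definite and $x^0\in X\setminus\{\bar x\}$. If each stage were restarted from $x^0$ and used a descent method, then $f^\nu(x^\nu)\le f^\nu(x^0)\le f(x^0)<f(\bar x)$. Since $f^\nu\to f$ locally uniformly, $\bar x$ could not even be a cluster point.

## 6 Conclusions

With two or more variables, the stationarity guaranteed by consistent approximations cannot be upgraded to local optimality for generic data and starting points. Successive changes of a uniform grid can make a stationary point of any Morse index attracting for an open set of problems. With one variable, order preservation excludes this behavior for exact proximal solves.

The construction needs the curvature of $f$ to be small relative to that of $\varphi(\cdot,z)$, and it uses a specially chosen sequence of non-nested grids. We have not determined whether the same behavior occurs for nested grids, or for $N_\nu=\nu$ with every stage solved accurately.
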